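# The Limits of Nonlinear Composite Mediators: Closed-Form Bounds and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A composite mediator reduces a panel of intermediaries to one score. He (2026) showed that the largest indirect effect of a linear score is $st(1+\cos\varphi)/2$, where $s,t$ are the lengths of two path vectors and $\varphi$ is their angle. We ask how much more the population mediation formula can yield when the score is an arbitrary function of the panel. For a Gaussian panel and a linear outcome regression, nothing is gained by any score that satisfies the linear structural equations. Without that restriction the supremum is at most $st$, and for fixed $\varphi>0$ it equals $t[s-\{\log(s^2(1-\cos\varphi))+1+o(1)\}/s]$ as $s\to\infty$. A truncated maximum of two linear scores attains this expansion. For a Gaussian panel and a log-linear outcome, we give closed-form bounds on the log risk ratio that are sharp up to an additive logarithmic term. On that scale, for $0<\varphi<\pi$, the linear optimum is best among all scores exactly when $s=t$. Finally, we find the limiting optimum for non-Gaussian panels of many independent, identically distributed blocks with multiplicative or bounded additive outcome effects.

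## 1 Introduction

Molecular studies often measure thousands of possible intermediaries between an exposure and an outcome and then summarise them in a score, such as a biological age clock. He (2026) proposed choosing the score to maximise its indirect effect. For linear scores the solution, MaxIE, bisects the angle between an exposure path vector and an outcome path vector. That paper suggests kernel composites as one way to go further.

It is natural to expect no gain from such an extension when the panel is Gaussian and the outcome regression is linear. We show that this is correct if the score must obey the linear structural equations, and generally false otherwise. When the exposure path is strong, a nonlinear score removes the angle from the leading term of the optimum. A panel in which no feature transmits any effect then yields almost the value of a perfect mediator with the same path lengths.

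**The mediation objective.** Fix two exposure levels, coded $A=0$ and $A=1$. For a score $M$ computed from the panel $\mathbf X$, put $\theta(M)=E\{E(Y\mid A=1,M)\mid A=0\}$. The mediation formula gives the indirect effect on the difference and log risk-ratio scales as

$$
h(M)=E(Y\mid A=1)-\theta(M),\qquad \ell(M)=\log\frac{E(Y\mid A=1)}{\theta(M)}. \tag{1}
$$

We study the extremes of these quantities over all scores.

### Related Work

**Causal mediation analysis.** Natural effects are due to Robins and Greenland (1992) and Pearl (2001), and VanderWeele and Vansteelandt (2010) developed the product formula for rare outcomes. Ogburn and VanderWeele (2012) studied misclassification of a binary mediator. Ding and VanderWeele (2016) gave sharp bounds for a fixed mediator under unmeasured confounding. Here the data distribution is fixed and the mediator varies.

**Composite mediator methods.** Chén et al. (2018) fit linear composites by likelihood, and He (2026) maximises their indirect effect exactly. Nath et al. (2023) and Bo et al. (2026) learn nonlinear representations. We are not aware of earlier sharp bounds on what such representations can yield.

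**Optimal disclosure.** Optimising (1) amounts to optimising the mean product of two conditional expectations. This problem appears in Rochet and Vila (1994) and Rayo and Segal (2010). Kramkov and Xu (2019) and Dworczak and Kolotilin (2019) characterise its solutions by duality. Linear scores are optimal when the two variables are jointly Gaussian (Tamura, 2018) or elliptical (Kramkov and Xu, 2019). In mediation one variable is a likelihood ratio, so these solutions do not apply even to Gaussian panels. We borrow the dual certificates and first-order condition from this literature.

**Comparison of experiments.** The ratio criterion is determined by a Hellinger transform of three distributions with exponents $(1,1,-1)$. Mu et al. (2021) and Farooq et al. (2024) studied the transforms that are monotone under coarsening, and this one is not among them. We bound it by monotone transforms through Hölder's inequality, a device also used by Atar et al. (2015), and prove that the resulting bound is asymptotically attained.

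**Our contributions.** *(i) The difference scale.* For Gaussian panels with linear outcomes, we extend the bisector bound to every score satisfying the structural equations. We also find three terms of the unrestricted optimum as the exposure path grows (Section 3).

*(ii) The ratio scale.* We prove distribution-free bounds, evaluate them for Gaussian panels with log-linear outcomes, and construct scores within a logarithmic term of them (Section 4).

*(iii) Non-Gaussian panels.* For many independent, identically distributed blocks, we reduce the limiting optimum to a minimisation over at most two scalars (Section 5).

## 2 Problem Setup

Let $P_a$ and $E_a$ denote probability and expectation given $A=a$, and let $\mu(\mathbf X)=E(Y\mid A=1,\mathbf X)$. A *composite* is any measurable function $M$ of $\mathbf X$ and independent auxiliary randomness. It may be vector-valued. A bar denotes conditioning on the composite among the exposed: $\bar Z=E_1(Z\mid M)$.

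Assumption A1 holds throughout. The others are used where stated.

- **A1** *(Overlap)* The panel laws $P_0$ and $P_1$ are mutually absolutely continuous, and $E_1|\mu|<\infty$.
- **A2** *(Gaussian panel)* Under $P_a$, $\mathbf X\sim\mathcal N(\mathbf m+a\mathbf a,\Sigma)$ in dimension at least two, with $\Sigma\succ0$ and $\mathbf a\ne\mathbf 0$.
- **A3** *(Linear outcome)* $\mu(\mathbf X)=\mu_0+\mathbf b^\top\mathbf X$, with $\mathbf b\ne\mathbf 0$.
- **A4** *(Log-linear outcome)* $\mu(\mathbf X)=\exp(\mu_0+\mathbf b^\top\mathbf X)$, with $\mathbf b\ne\mathbf 0$.

We use (1) as a criterion for every candidate score. It is a natural indirect effect only when the usual identifying assumptions hold for that score. Ignorability for the whole panel does not imply this, even for linear scores.

Write $U=dP_0/dP_1$, so that $\theta(M)=E_1(\bar U\bar\mu)$. When $\mu>0$, put $V=\mu/E_1\mu$ and $dP_Y=V\,dP_1$. For a binary outcome, $P_Y$ is the panel law among exposed cases. Then

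$$
e^{-\ell(M)}=E_1(\bar U\bar V)=\sum_j\frac{P_0(M=j)\,P_Y(M=j)}{P_1(M=j)}, \tag{2}
$$

where the second form applies to discrete $M$.

Under A2 with A3 or A4, the path vectors are $\mathbf p=\Sigma^{-1}\mathbf a$ and $\mathbf q=\mathbf b$. Let $s,t$ be their lengths and $\varphi$ their angle in the $\Sigma$-inner product. For $M=\mathbf w^\top\mathbf X$, both $h$ under A3 and $\ell$ under A4 equal

$$
\alpha(\mathbf w)\beta(\mathbf w)=\frac{(\mathbf w^\top\mathbf a)(\mathbf w^\top\Sigma\mathbf b)}{\mathbf w^\top\Sigma\mathbf w}.
$$

The extremes found by He (2026) are

$$
h_+=\frac{st(1+\cos\varphi)}2,\qquad h_-=-\frac{st(1-\cos\varphi)}2 .
$$

For $\varphi<\pi$, the bisector $\mathbf w=\mathbf p/s+\mathbf q/t$ attains $h_+$.

We standardise by setting

$$
\mathbf W=\Sigma^{-1/2}(E_1\mathbf X-\mathbf X),\qquad \mathbf u=\Sigma^{1/2}\mathbf p/s,\qquad \mathbf v=\Sigma^{1/2}\mathbf q/t .
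$$

The scores $x=\mathbf u^\top\mathbf W$ and $y=\mathbf v^\top\mathbf W$ measure how far the exposure score and the outcome score fall below their exposed means. The vector $\mathbf W$ has identity covariance, with mean $\mathbf 0$ under $P_1$ and $s\mathbf u$ under $P_0$. Thus $U=e^{sx-s^2/2}$. Under A3,

$$
h(M)=t\,E_0\bar y=t\,E_1(\bar U\bar y). \tag{3}
$$

Under A4, $V=e^{-ty-t^2/2}$, and $\mathbf W\sim\mathcal N(-t\mathbf v,I)$ under $P_Y$.

## 3 Sharp Limits for $h(M)$

### 3.1 When the Bisector Cannot Be Improved

**Proposition 1 (Rigidity under the structural equations).** *Assume A2 and A3. Let $M$ be a real-valued composite for which*

*(a) $M-\alpha A$ has the same law at both exposure levels, and*

*(b) $E(Y\mid A=1,M)$ is affine in $M$ with slope $\beta$.*

*Then $h(M)=\alpha\beta$ and $h_-\le\alpha\beta\le h_+$.*

The composite need not be linear in $\mathbf X$, and its errors need not be Gaussian. The proof tilts the distribution towards a tail of $M$. Condition (b) confines the rescaled mean of $\mathbf W$, asymptotically, to the ball with diameter $[\mathbf 0,\mathbf v]$. Condition (a) then bounds $\alpha\beta/(st)$ by the extent of that ball in direction $\mathbf u$. All proofs are in the Supplementary Material.

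### 3.2 Unrestricted Composites

Let $P_a^M$ denote the law of $M$ under $P_a$.

**Proposition 2 (Ceiling and weak exposure paths).** *Under A2 and A3, every composite satisfies*

$$
|h(M)|\le t\sqrt{2\,\mathrm{KL}(P_0^M\|P_1^M)}\le st,\qquad h(M)\le\frac t2\Big(\sqrt{e^{s^2}-1}+s\cos\varphi\Big).
$$

*Hence $\sup_Mh(M)=h_++O(s^3t)$ as $s\to0$. Nevertheless, $\sup_Mh(M)>h_+$ whenever $0<\varphi<\pi$.*

The bisector is therefore nearly optimal for weak exposure paths. For strong ones the ceiling $st$ is approached, and we can identify the exact rate.

**Proposition 3 (Strong exposure paths).** *Assume A2 and A3, fix $\varphi\in(0,\pi]$, and put $\Lambda=s^2(1-\cos\varphi)$. As $s\to\infty$,*

$$
\frac1t\sup_Mh(M)=s-\frac{\log\Lambda+1+o(1)}s. \tag{4}
$$

*The same expansion holds for $h(M^*)/t$, where*

$$
M^*=\max(x-\delta,\;y,\;1),\qquad \delta=\frac{\log\Lambda}s .
$$

The bisector adds the two standardised scores, whereas $M^*$ takes their maximum after a small handicap. Among the unexposed, $M^*$ is near $s$ because $x$ is large. Among the exposed, a value that large almost always arises from $y$, because the handicap makes the route through $x$ much less likely. The mediation formula thus credits a shift in one score with the outcome effect of the other.

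For $0<\varphi<\pi$, the gain over MaxIE tends to the factor $2/(1+\cos\varphi)$. At $\varphi=\pi$, the panel acts as one mediator with effect $-st$, yet a function of that mediator has effect $st\{1-o(1)\}$. Replacing $\mathbf b$ by $-\mathbf b$ gives the corresponding results for suppression.

## 4 Closed-Form Bounds for the Risk Ratio

Write $\|Z\|_k=(E_1Z^k)^{1/k}$ for $Z>0$, with $\|Z\|_{1/0}$ the essential supremum. Let $\mathcal T=\{(\eta_1,\eta_2)\in[0,1]^2:\eta_1+\eta_2\le1\}$ and $\kappa=1-\eta_1-\eta_2$. Define

$$
B(\eta)=\log\frac{\|U^{-\eta_1}V^{-\eta_2}\|_{1/\kappa}}{\|U^{1-\eta_1}V^{1-\eta_2}\|_{1/(1+\kappa)}},
$$

$$
C_+=\inf_{\eta\in\mathcal T}B(\eta),\qquad C_-=\inf_{0\le\nu\le1}\log\big(\|U\|_{1/\nu}\|V\|_{1/(1-\nu)}\big).
$$

**Proposition 4 (Distribution-free bounds).** *If $\mu>0$, every composite satisfies $-C_-\le\ell(M)\le C_+$.*

These bounds combine Hölder's and Jensen's inequalities. The harder task is to show that they can be approached. For Gaussian panels they depend on one further length,

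$$
D=\|\mathbf p+\mathbf q\|_\Sigma=\sqrt{s^2+t^2+2st\cos\varphi}.
$$

**Proposition 5 (Gaussian closed form).** *Assume A2 and A4, and put $r=\min(s,t,D/2)$.*

*(i) Every composite satisfies*

$$
-st\le\ell(M)\le r(D-r). \tag{5}
$$

*(ii) There are nonrandomised composites $M_+$ and $M_-$, each with finitely many values, such that*

$$
\ell(M_+)\ge r(D-r)-6\log(1+s+t)-5,\qquad \ell(M_-)\le-st+2\log(1+s+t)+2 .
$$

*(iii) If $0<\varphi<\pi$, the bisector maximises $\ell$ over all composites if and only if $s=t$.*

The upper bound has two regimes. When $\min(s,t)\ge D/2$, it equals

$$
D^2/4=h_++(s-t)^2/4 .
$$

Otherwise the shorter path determines $r$ and the bound is smaller than $D^2/4$. So no composite ever improves on MaxIE by more than $(s-t)^2/4$. For orthogonal paths the regime changes when one path is $\sqrt3$ times as long as the other. The ratio of the bound to $h_+$ is then $1$ at $s=t$ and tends to $2$ as $t/s\to0$.

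The construction follows from (2). Each level set of a good composite should avoid the centres of $P_0$ and $P_Y$ while coming close to the centre of $P_1$. Linear composites can use only parallel hyperplanes. We use the exteriors of pairs of nearly tangent discs.

## 5 Extension to Non-Gaussian Panels

Suppose $\mathbf X=(X_1,\dots,X_N)$ consists of blocks that are independent and identically distributed at each exposure level. The block laws are fixed and satisfy A1, but are otherwise arbitrary. Composites may combine the blocks in any way.

**Proposition 6 (Many independent blocks).**

*(i) Suppose $\mu(\mathbf X)=\prod_ig(X_i)$, with $g>0$ and $E_1g<\infty$. Let $C_\pm$ be computed from one block. Then, as $N\to\infty$,*

$$
N^{-1}\sup_M\ell(M)\to C_+,\qquad N^{-1}\inf_M\ell(M)\to-C_- .
$$

*(ii) Suppose $\mu(\mathbf X)=\sum_ig(X_i)$ with $g$ bounded, and that $J=\mathrm{KL}(P_0\|P_1)\in(0,\infty)$ for one block. Put $\psi(\lambda)=\log E_1e^{\lambda(E_1g-g)}$. Then*

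$$
N^{-1}\sup_Mh(M)\to H:=\inf_{\lambda>0}\frac{J+\psi(\lambda)}\lambda ,
$$

*and binary composites suffice to approach this limit.*

Part (i) shows that neither bound in Proposition 4 can be improved, to first order, for any block distribution. Its proof pairs each empirical distribution of the blocks with a second one chosen by a minimax argument.

Part (ii) shows that the disappearance of the angle is not special to Gaussian data. The limit depends on how strongly the exposure moves a block and on the exposed distribution of $g$. It does not depend on whether the exposure moves the features on which $g$ acts.

## 6 Application: Interpreting a Flexible Aging Clock

Strong exposure paths are realistic in aging research. He (2026) reports a held-out correlation of $0.9366$ between a linear protein clock and age. In a Gaussian linear model, that correlation implies $s\ge2.67$ per standard deviation of age, and hence $s\ge6$ for a contrast of $2.25$ standard deviations.

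Consider a hypothetical panel of two independent features with $s=6$ and a linear outcome. Age moves only the first feature, and only the second affects the outcome. The full panel has indirect effect zero, and the bisector has value $3t$. For $M=\mathbf 1\{x>4.5\text{ or }y>4\}$, equation (3) gives

$$
h(M)=t\,\phi(4)\Phi(4.5)\,\frac{\pi_0-\pi_1}{\pi_1(1-\pi_1)}\approx3.56\,t .
$$

Here $\phi,\Phi$ are the standard normal density and distribution function, $\pi_1=1-\Phi(4.5)\Phi(4)$, and $\pi_0=1-\Phi(-1.5)\Phi(4)$. A rule with two thresholds already beats every linear score.

For nonlinear scores, the least-squares product $\alpha\beta$ must be distinguished from (1). Take the same two-feature model with general $s$, equal exposure groups and no exposure–feature interaction. Put $\varrho=\Phi(-s/2)$ and $\sigma^2=\varrho(1-\varrho)$. The score $\mathbf 1\{x\le s/2\}-\sigma y$ has $\alpha=1-2\varrho$ and $\beta=t/(2\sigma)$. Since $\sigma^2\le e^{-s^2/8}$,

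$$
\alpha\beta\ge\tfrac12t(1-2\varrho)e^{s^2/16}.
$$

For large $s$ this far exceeds the ceiling $st$. A sufficiently rich kernel version of MaxIE can therefore report a value that is not the mediation formula of any composite.

## 7 Conclusion

In the Gaussian linear model, MaxIE is optimal among all scores that satisfy its structural equations. Outside that class its value can be raised to the full path strength $st$, asymptotically, and no further. On the risk-ratio scale the corresponding limit is $r(D-r)$. A large optimised indirect effect is thus not, by itself, evidence that the two paths share a mechanism.

**Limitations.** All results concern population quantities at a fixed pair of exposure levels. The extremal examples exploit regions that are rare among the exposed, so their values would be hard to estimate without a model; in Section 6, $\pi_1\approx3.5\times10^{-5}$. Assumption A4 can hold exactly for nonnegative outcomes such as counts, but with a Gaussian panel it is only a rare-outcome approximation for binary ones. The logarithmic error in Proposition 5(ii) makes that part informative only for strong signals.

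**Future directions.** The exact optimum at intermediate signal strength remains open, as does the second-order term on the ratio scale. It would also be useful to know the optimum under a prescribed bound on the composite's likelihood ratio.

## Supplementary Material

Write $c=\cos\varphi$. We use the entropy inequality $E_QZ\le\mathrm{KL}(Q\|P)+\log E_Pe^Z$. Under A2, optimising it over linear functions of $\mathbf W$ gives

$$
\|E_Q\mathbf W\|^2\le2\,\mathrm{KL}(Q\|P_1). \tag{S1}
$$

### S1 Proof of Proposition 1

If $\beta=0$, then $h(M)=0$ and the claim is immediate. Otherwise (b) makes $\bar y$ affine in $M$ with slope $-\beta/t$. By (a), its law under $P_0$ is its law under $P_1$ translated by $k=\alpha\beta/t$. Since $E_1\bar y=0$, equation (3) gives $h(M)=\alpha\beta$.

Let $K(\lambda)=\log E_1e^{\lambda\bar y}$. Jensen's inequality gives $0\le K(\lambda)\le\lambda^2/2$. For $\lambda\ne0$, define

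$$
dQ=e^{\lambda\bar y-K(\lambda)}dP_1,\qquad \mathbf z=E_Q\mathbf W/\lambda .
$$

The density of $Q$ is a function of $M$, so $\mathbf v^\top\mathbf z=E_Q\bar y/\lambda=K'/\lambda$. Also $\mathrm{KL}(Q\|P_1)=\lambda K'-K$. By (S1),

$$
\Big\|\mathbf z-\frac{\mathbf v}2\Big\|^2\le\frac14+\frac{\lambda K'-2K}{\lambda^2}=\frac14+\frac{d(K/\lambda^2)}{d\log|\lambda|}.
$$

Because $K/\lambda^2$ is bounded, the last derivative has lower limit at most zero as $\lambda\to\infty$, and also as $\lambda\to-\infty$. There are therefore sequences tending to each of $\pm\infty$ along which

$$
|\mathbf u^\top\mathbf z-c/2|\le1/2+o(1).
$$

The translation property and Jensen's inequality give

$$
e^{\lambda k}=\frac{E_0e^{\lambda\bar y}}{E_1e^{\lambda\bar y}}=E_QU\ge\exp(s\lambda\,\mathbf u^\top\mathbf z-s^2/2).
$$

Take logarithms and divide by $\lambda$. The negative sequence yields $k\le s(c+1)/2$, and the positive sequence yields $k\ge s(c-1)/2$. ∎

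### S2 Proof of Proposition 2

Put $dQ=\bar U\,dP_1$. Then $h(M)=tE_Qy$ and

$$
\mathrm{KL}(Q\|P_1)=\mathrm{KL}(P_0^M\|P_1^M)\le s^2/2 .
$$

The first bound follows from (S1).

The second uses the quadratic certificate from optimal disclosure. Let $\sigma^2=e^{s^2}-1$ and $Z=(U-1)/\sigma$. Then $E_1Z^2=1$ and $E_1(Zy)=sc/\sigma$, so

$$
\frac{h(M)}{t\sigma}=E_1(\bar Z\bar y)\le\tfrac14E_1(\bar Z+\bar y)^2\le\tfrac14E_1(Z+y)^2=\frac{1+sc/\sigma}2 .
$$

For strict suboptimality, let $0<\varphi<\pi$, $C=\cos(\varphi/2)$ and $S=\sin(\varphi/2)$. Write $x=Cm+S\xi$ and $y=Cm-S\xi$. Under $P_1$, the variables $m,\xi$ are independent standard normal, and $m$ is the bisector score up to an affine map.

Perturb it to $M_\epsilon=m+\epsilon\chi(m,\xi)$, where $\chi$ is smooth with compact support. For small $\epsilon$, this is a diffeomorphism in $m$ for every $\xi$. Let $G$ be $y$ or, for later use, $V$. For $Z\in\{1,U,G\}$, let $f_Z$ be the density of the image of $Z\,dP_1$ under $M_\epsilon$. These densities are smooth in $(\epsilon,m)$ and do not depend on $\epsilon$ outside a compact interval. At $\epsilon=0$,

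$$
\partial_\epsilon f_Z=-\partial_m\{\phi(m)E_1(Z\chi\mid m)\}.
$$

Differentiating $E_1(\bar U\bar G)=\int f_Uf_G/f_1$ and integrating by parts gives

$$
\partial_\epsilon E_1(\bar U\bar G)\big|_{\epsilon=0}=E_1\big[\chi\{(U-\bar U)\bar G'+(G-\bar G)\bar U'\}\big]. \tag{S2}
$$

On the right, bars condition on $m$ and primes differentiate in $m$.

Put $e_a(\xi)=e^{a\xi-a^2/2}-1$. For $G=y$, the expression in braces is $C\bar U\{e_{sS}(\xi)-sS\xi\}$, which is not identically zero. Some $\chi$ therefore makes (S2) nonzero, and a small $\epsilon$ of the appropriate sign increases $h$. ∎

### S3 Proof of Proposition 3

**Upper bound.** Let $w(m)=\exp(sm+1-s^2/2)$ and

$$
F(a,b)=\sup_{m\in\mathbb R}\{am+w(m)(b-m)\}.
$$

This is a dual function of the kind used by Kramkov and Xu (2019), namely the Fitzpatrick function of an exponential curve (see Bauschke et al., 2006). It is convex, and taking $m=b$ shows that $F(a,b)\ge ab$. Conditional Jensen therefore gives $h(M)/t\le E_1F(U,y)$ for every $M$.

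Substituting $m=y+\tau/s$ yields

$$
F(U,y)=Uy+\frac Us\,\gamma(z),\qquad z=s(x-y)-1,\qquad \gamma(z)=\sup_\tau\tau(1-e^{\tau-z}).
$$

Hence $h(M)/t\le sc+E_0\gamma(z)/s$, where $z\sim\mathcal N(\Lambda-1,2\Lambda)$ under $P_0$.

For any $L>0$, the expression $\tau(1-e^{\tau-z})$ is bounded as follows:

- For $\tau<0$, it is at most $|\tau|e^{\tau-z}\le e^{-1-z}$.
- For $0\le\tau\le L$, it is at most $L$.
- For $\tau>L$, it is at most $\tau-Le^{\tau-z}\le z-\log L-1$.

Thus $\gamma(z)\le\max(z-\log L-1,L)+e^{-1-z}$, and $E_0e^{-1-z}=1$. Choose $L=\Lambda-\Lambda^{3/4}$. A Gaussian tail bound gives $E_0(L+\log L+1-z)_+\to0$, so

$$
E_0\gamma(z)\le\Lambda-\log\Lambda-1+o(1).
$$

Since $sc+\Lambda/s=s$, this is the upper bound in (4).

**Lower bound.** Take $M=M^*$, with $s$ large enough that $0<\delta\le1$. A value $M=m>1$ arises in two ways: $y=m$ with $x<m+\delta$, or $x=m+\delta$ with $y<m$.

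Under $P_1$, the first has density at least $\phi(m)\Phi((1-c)m)$. Only the second contributes to $m-y$, and

$$
E_1\{(m-y)_+\mid x=m+\delta\}\le(1-c)m+\delta+1 .
$$

Both statements also hold when $c=-1$. As $\phi(m+\delta)/\phi(m)\le e^{-m\delta}$,

$$
m-E_1(y\mid M=m)\le R(m):=e^{-m\delta}\,\frac{(1-c)m+\delta+1}{\Phi((1-c)m)} .
$$

The event $M=1$ has $P_1$-probability above $1/2$, so $|\bar y|\le2$ on it. Its $P_0$-probability is at most $\Phi(1+\delta-s)=o(1/s)$. Since $E_0M\ge s-\delta$, we obtain

$$
h(M)/t\ge s-\delta-E_0R(M)-o(1/s).
$$

Under $P_0$, write $x=s+\xi$ and $y=sc+\xi'$, with $\xi,\xi'$ standard normal. Then $s-\delta+\xi\le M\le s+1+|\xi|+|\xi'|$. Using $e^{-s\delta}=1/\Lambda$,

$$
sR(M)\le e^{\delta^2-\delta\xi}\,\frac s\Lambda\,\frac{(1-c)(s+1+|\xi|+|\xi'|)+\delta+1}{\Phi((1-c)M)} .
$$

The right side tends pointwise to $1$. Its denominator $\Phi((1-c)M)$ is at least $1/2$, so it is dominated by a constant times $e^{|\xi|}(1+|\xi|+|\xi'|)$. Therefore $E_0R(M)\le\{1+o(1)\}/s$, which matches the upper bound. ∎

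### S4 Proof of Proposition 4

Hölder's inequality gives

$$
\|\bar U^{1-\eta_1}\bar V^{1-\eta_2}\|_{1/(1+\kappa)}\le E_1(\bar U\bar V)\,\|\bar U^{-\eta_1}\bar V^{-\eta_2}\|_{1/\kappa}.
$$

The exponents $(1-\eta_1)/(1+\kappa)$ and $(1-\eta_2)/(1+\kappa)$ are nonnegative and sum to one, so the corresponding geometric mean is concave. By Jensen's inequality, removing the bars cannot increase the left side.

A product of nonpositive powers is convex, so removing the bars cannot decrease the norm on the right. This includes $\kappa=0$. By (2), $\ell(M)\le B(\eta)$.

The other bound follows from

$$
E_1(\bar U\bar V)\le\|\bar U\|_{1/\nu}\|\bar V\|_{1/(1-\nu)}\le\|U\|_{1/\nu}\|V\|_{1/(1-\nu)} .\qquad ∎
$$

### S5 Proof of Proposition 5

**Part (i).** Gaussian integration gives

$$
\log E_1V^\nu=\nu(\nu-1)t^2/2,\qquad \log E_1(U^\nu V^{1-\nu})=-\nu(1-\nu)D^2/2 .
$$

For $\eta_2<1$, put $\epsilon=(1-\eta_2)/(2-\eta_2)$, which ranges over $(0,1/2]$. Then

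$$
B(0,\eta_2)=\tfrac12\{\epsilon D^2+(\epsilon^{-1}-2)t^2\}.
$$

The minimum is $t(D-t)$ if $t\le D/2$, and $D^2/4$ otherwise. The same calculation for $B(\eta_1,0)$ replaces $t$ by $s$. Since $z(D-z)$ increases on $[0,D/2]$, we get $C_+\le r(D-r)$. Taking $\nu=s/(s+t)$ in the definition of $C_-$ gives $C_-\le st$.

**Part (ii).** We use a covering construction that applies to any panel. Suppose $S_1,\dots,S_n$ cover the sample space. Choose $M$ uniformly among the indices of the sets containing $\mathbf X$. Then $P_1(M=j)\ge P_1(S_j)/n$, while $\{M=j\}\subseteq S_j$. By (2),

$$
e^{-\ell(M)}\le n^2\max_j\frac{P_0(S_j)P_Y(S_j)}{P_1(S_j)} . \tag{S3}
$$

For finitely many atomless measures, any randomised rule with finitely many values has a nonrandomised version with the same law under each measure (Dvoretzky et al., 1951). Randomisation can thus be removed under A2.

Project $\mathbf W$ onto a plane containing $\mathbf u$ and $\mathbf v$, keeping the same notation. Put

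$$
\rho_0=\|\mathbf W-s\mathbf u\|,\qquad \rho_Y=\|\mathbf W+t\mathbf v\|,\qquad \epsilon=(1+s+t)^{-1}.
$$

The two centres are at distance $D$. For each multiple $z$ of $\epsilon$ in $[0,D]$, define

$$
S_z=\{\rho_0\ge z-\epsilon,\ \rho_Y\ge D-z-\epsilon\}.
$$

There are at most $\epsilon^{-2}$ such sets. They cover the plane: take the largest grid point $z\le\min(\rho_0,D)$ and use $\rho_0+\rho_Y\ge D$. The radial tail of a planar standard Gaussian gives

$$
P_0(S_z)\le e^{1-z^2/2},\qquad P_Y(S_z)\le e^{1-(D-z)^2/2}.
$$

Now choose the point $-(z-s)\mathbf u$ if $z>s$, the point $(D-z-t)\mathbf v$ if $D-z>t$, and the origin otherwise. The first two cases are exclusive because $D\le s+t$. The chosen point has norm $\rho=\max(0,z-s,D-z-t)$. By the triangle inequality it satisfies $\rho_0\ge z$ and $\rho_Y\ge D-z$. So $S_z$ contains the disc of radius $\epsilon$ around it, and

$$
P_1(S_z)\ge\tfrac12\epsilon^2e^{-3/2-\rho^2/2}.
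$$

We claim that

$$
\mathcal E:=\tfrac12\{z^2+(D-z)^2-\rho^2\}\ge r(D-r).
$$

If $\rho=0$, then $\mathcal E\ge D^2/4$, which suffices. If $\rho=D-z-t>0$, then $\mathcal E=t(D-t)+(z-t)^2/2$. This suffices when $t\le D/2$. When $t>D/2$, we have $t-z>2t-D>0$, so

$$
\mathcal E\ge t(D-t)+(2t-D)^2/2\ge D^2/4 .
$$

The case $\rho=z-s>0$ is symmetric. Inequality (S3) now gives $e^{-\ell(M_+)}\le2e^{7/2}\epsilon^{-6}e^{-r(D-r)}$, as required.

For $M_-$, take the indicator of $S=\{\|\mathbf W\|\ge s+t\}$ in the same plane. Then

$$
P_1(S)=e^{-(s+t)^2/2},\qquad P_0(S)\ge\Phi(-t),\qquad P_Y(S)\ge\Phi(-s).
$$

Using $\Phi(-z)\ge\phi(z)/(1+z)$ for $z\ge0$ and keeping one term of (2),

$$
e^{-\ell(M_-)}\ge\frac{e^{st}}{2\pi(1+s)(1+t)} .
$$

**Part (iii).** If $s=t$, then $r(D-r)=D^2/4=h_+$, so the bisector attains (5). If $s\ne t$, take $G=V$ in (S2). The expression in braces becomes

$$
C\bar U\bar V\{s\,e_{tS}(\xi)-t\,e_{sS}(\xi)\}.
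$$

Its two exponentials have different growth rates, so it is not identically zero. A small perturbation therefore decreases $E_1(\bar U\bar V)$ and increases $\ell$. ∎

### S6 Proof of Proposition 6

**Part (i).** Norms multiply over independent blocks, so Proposition 4 gives $-NC_-\le\ell(M)\le NC_+$. It remains to approach these bounds. Below, $U$, $V$ and the divergences refer to one block.

*Step 1: a pairing inequality.* First suppose that a block takes $k$ values, each with positive probability. Put $d_i(Q)=\mathrm{KL}(Q\|P_i)$ for $i\in\{0,1,Y\}$. We use

$$
d_0(Q)=d_1(Q)-E_Q\log U,\qquad d_Y(Q)=d_1(Q)-E_Q\log V,
$$

and the Gibbs formula

$$
\max_R\{E_R\log Z-a\,d_1(R)\}=\log\|Z\|_{1/a},\qquad a\ge0. \tag{S4}
$$

We claim that for every distribution $Q$ there is a distribution $R$ with

$$
\min\{d_0(Q),d_0(R)\}+\min\{d_Y(Q),d_Y(R)\}-d_1(R)\ge C_+ . \tag{S5}
$$

Among the distributions whose values of $d_0$ and $d_Y$ are both no larger than those of $Q$, choose one minimising $d_0+d_Y$. It suffices to prove (S5) for this distribution, so we rename it $Q$. No $R$ now has both divergences strictly smaller than those of $Q$. The sum of the two minima is consequently the least of

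$$
d_0(Q)+d_Y(Q),\qquad d_0(R)+d_Y(Q),\qquad d_0(Q)+d_Y(R).
$$

Taking convex combinations of these three quantities, the left side of (S5) equals

$$
\min_{\eta\in\mathcal T}\Big[(1-\eta_1)d_0(Q)+(1-\eta_2)d_Y(Q)+E_R\log(U^{-\eta_1}V^{-\eta_2})-\kappa\,d_1(R)\Big].
$$

The bracket is continuous, affine in $\eta$ and concave in $R$, and both domains are compact and convex. By the minimax theorem, we may maximise over $R$ before minimising over $\eta$. By (S4), the last two terms have maximum $\log\|U^{-\eta_1}V^{-\eta_2}\|_{1/\kappa}$. The first two terms equal

$$
(1+\kappa)d_1(Q)-E_Q\log(U^{1-\eta_1}V^{1-\eta_2})\ge-\log\|U^{1-\eta_1}V^{1-\eta_2}\|_{1/(1+\kappa)} .
$$

The total is at least $B(\eta)$, which proves (S5).

*Step 2: composites for finite blocks.* Let $T(Q)$ be the set of panels with empirical distribution $Q$. There are at most $(N+1)^k$ nonempty such sets, and each satisfies

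$$
(N+1)^{-k}e^{-Nd_i(Q)}\le P_i\{T(Q)\}\le e^{-Nd_i(Q)}
$$

(Cover and Thomas, 2006, Section 11.1).

For each empirical distribution $Q$, take $R$ from (S5) and round it to an empirical distribution. By uniform continuity, this changes its divergences by $o(1)$, uniformly in $Q$. The sets $S_Q=T(Q)\cup T(R)$ cover all panels and satisfy

$$
\frac{P_0(S_Q)P_Y(S_Q)}{P_1(S_Q)}\le4(N+1)^ke^{-N\{C_+-o(1)\}} .
$$

By (S3), some composite has $\ell(M)\ge NC_+-o(N)$.

For the infimum, take any $Q,R$, round both, and let $M$ indicate $T(Q)\cup T(R)$. Keeping one term of (2),

$$
\begin{aligned}
-N^{-1}\ell(M)&\ge-d_0(Q)-d_Y(R)+\min\{d_1(Q),d_1(R)\}-o(1)\\
&=\min_{0\le\nu\le1}\big[E_Q\log U-\nu d_1(Q)+E_R\log V-(1-\nu)d_1(R)\big]-o(1).
\end{aligned}
$$

The bracket is concave in $(Q,R)$ and affine in $\nu$. By the minimax theorem and (S4), its max–min value is $C_-$.

*Step 3: general blocks.* Take increasing finite $\sigma$-fields generating $\sigma(U,V)$, and let $U_j,V_j$ be the corresponding $P_1$-conditional expectations. A composite of the coarsened blocks is also a composite of the original blocks, with the same value of $\ell$. It is therefore enough to show that the constants for $(U_j,V_j)$ converge to $C_\pm$.

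Let $B_j$ be the function $B$ computed from $(U_j,V_j)$. Each $B_j$ is continuous on $\mathcal T$, and the Jensen inequalities in Section S4 give $B_j\le B_{j+1}\le B$.

Martingale convergence gives $(U_j,V_j)\to(U,V)$ almost surely. The numerator in $B_j$ then converges by Fatou's lemma and the Jensen bound. For $\kappa=0$, use lower semicontinuity of the essential supremum in place of Fatou's lemma. The denominator converges because $U_j^\nu V_j^{1-\nu}\le U_j+V_j$ is uniformly integrable. Thus $B_j\uparrow B$ pointwise.

For any $b>\sup_j\min B_j$, the sets $\{B_j\le b\}$ are nonempty, compact and nested. A common point has $B\le b$. Hence $\min B_j\uparrow C_+$. The same argument on $[0,1]$ applies to $C_-$, including when it is infinite.

**Part (ii).** Put $Z=\sum_i\{E_1g-g(X_i)\}$. For any composite, let $Q$ have density $dP_0^M/dP_1^M$, evaluated at $M$, with respect to $P_1$. Then $h(M)=E_QZ$ and $\mathrm{KL}(Q\|P_1)\le NJ$. The entropy inequality gives $h(M)\le NH$.

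If $H=0$, a constant composite attains the limit. Otherwise fix $0<z<H$. Since $\psi\ge0$,

$$
I(z):=\sup_{\lambda\ge0}\{\lambda z-\psi(\lambda)\}\le\frac zH\sup_{\lambda\ge0}\{\lambda H-\psi(\lambda)\}\le\frac zHJ<J .
$$

Choose $J'\in(I(z),J)$, and let $M$ indicate $S=S'\cup S''$, where

$$
S'=\{Z\ge Nz\},\qquad S''=\Big\{\sum_i\log U(X_i)\ge NJ'\Big\}.
$$

Cramér's theorem gives $P_1(S')=e^{-NI(z)+o(N)}$ (Dembo and Zeitouni, 1998, Section 2.2). Markov's inequality gives $P_1(S'')\le e^{-NJ'}=o\{P_1(S')\}$. Since $Z/N$ is bounded,

$$
E_1(Z\mid S)\ge Nz-o(N).
$$

The law of large numbers gives $P_0(S'')\to1$. Therefore

$$
h(M)=P_0(S)E_1(Z\mid S)+P_0(S^c)E_1(Z\mid S^c)\ge Nz-o(N).
$$

Letting $z\uparrow H$ completes the proof. ∎
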